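\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{clrscode3e}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\setlist[enumerate,1]{label={\rm(\roman*)},leftmargin=2.4em}

\def\e{\varepsilon}
\def\E{\mathcal E}
\def\Q{\mathcal Q}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\title[An algorithm to maintain the spectral expansion]
{An algorithm to maintain the spectral expansion in polylogarithmic time}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $X$ be an unweighted undirected graph on $n$ vertices that changes by insertions and deletions of edges. We give a randomized algorithm that maintains the second largest and the smallest eigenvalue of the normalized adjacency matrix of $X$, within an additive error $\e$, in
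$$
(\log n)^{O(1/\sqrt{\e})}
$$
arithmetic operations per update. The bound holds in the worst case, for arbitrary degrees, and against an adaptive adversary. At the cost of a further factor $\phi^{-O(1)}$, the two spectral gaps are maintained within a factor $1+\e$ whenever they are at least $\phi$. In particular, for fixed $q$ and $\e$, polylogarithmic time per edge switch suffices to tell whether the nontrivial eigenvalues of a $(q+1)$-regular graph are all at most $2\sqrt q$ in absolute value or one of them exceeds $(2+\e)\sqrt q$ in absolute value.
\end{abstract}

\maketitle

\allowdisplaybreaks

\section{Introduction}

We first fix some conventions. The function $\log$ has base $2$. Let $V$ be a set of $n\geq 4$ vertices. By a graph we mean an unweighted undirected graph on $V$ with at most $n^2$ edges. Parallel edges and loops are allowed, and a loop at $v$ contributes $2$ to the degree $d_v$. An {\it update} is the insertion or the deletion of one edge. Time is measured in arithmetic operations on real numbers, including comparisons and square roots.

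Let $X$ be a graph with at least two non-isolated vertices. Let $A$ and $D$ be its adjacency matrix and its diagonal matrix of degrees, both restricted to the non-isolated vertices. Write $\nu_2$ and $\nu_{\min}$ for the second largest and the smallest eigenvalue of $D^{-1/2}AD^{-1/2}$. The {\it spectral gaps} of $X$ are
$$
\gamma_+=1-\nu_2,
\qquad
\gamma_-=1+\nu_{\min}.
$$
If $X$ is $(q+1)$-regular with adjacency eigenvalues $\lambda_1\geq\cdots\geq\lambda_n$, then these two numbers determine the {\it spectral expansion} $\Delta(X)$ and its normalization $\mu(X)$:
$$
\Delta(X)=(q+1)\min\{\gamma_+,\gamma_-\},
\qquad
\mu(X)=q^{-\frac12}\max_{2\leq i\leq n}|\lambda_i|=\frac{q+1-\Delta(X)}{\sqrt q}.
$$
For fixed $q\geq2$ one has $\mu(X)\geq 2-O(1/\log^2 n)$ \cite{Friedman}. Thus the graphs with $\mu(X)\leq 2+\e$ are nearly optimal spectral expanders. See \cite{HLW} for their applications.

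Huang \cite{Huang} estimates whether $\mu(X)\leq 2+\e$ by counting geodesic cycles of length about $\log_{1+\e}n$ with fast matrix multiplication. The Lanczos method with a random start takes nearly linear time for fixed $q$ and $\e$ \cite{KW}. Both methods evaluate a single graph. However, a network changes one link at a time, and so does the current graph in a local search for a good expander. It is natural to ask whether the evaluation has to be repeated after every change.

There are two reasons to expect that it does. An old estimate cannot be kept, since for fixed $q$ a bounded number of updates can split off a complete graph $K_{q+2}$ and make $\Delta(X)=0$. Nor can $\mu(X)$ be read from small neighborhoods, since all $(q+1)$-regular graphs of large girth look alike locally. Indeed, in an expander the cycles counted in \cite{Huang} through one edge reach every vertex when $\e$ is small.

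The known dynamic algorithms are either slow or coarse on this problem. The algebraic methods of \cite{FS,BNS} need polynomial time per update. Recomputing the eigenvalues on a dynamic spectral sparsifier \cite{ADKKP} takes at least linear time in $n$. Adil and Saranurak \cite{AS} maintain the top eigenvector of a positive semidefinite matrix efficiently, but only under updates that decrease the matrix in the semidefinite order. The expander hierarchy of Goranci, R\"acke, Saranurak and Tan \cite{GRST} is deterministic and has update time $n^{o(1)}$, but it determines the conductance only within a factor $n^{o(1)}$. To our knowledge, no algorithm with update time $n^{o(1)}$ was known to approximate $\mu(X)$ within a small constant, even for cubic graphs.

We show that polylogarithmic time is enough. Let $0<\e,\phi\leq1$. Our randomized algorithm starts from the empty graph, and after each update it reports numbers $g_+$ and $g_-$ that with high probability satisfy
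\begin{gather}\label{e:goal}
\gamma_\pm\leq g_\pm\leq(1+\e)\max\{\gamma_\pm,\phi\}.
\end{gather}
Every update takes
\begin{gather}\label{e:time}
\phi^{-O(1)}(\log n)^{O(1/\sqrt\e)}
\end{gather}
time, with absolute implied constants. No bound on the degrees is needed, and the updates may depend on all random bits that the algorithm has used so far. It follows that $\mu(X)$ can be maintained within $\e$ in polylogarithmic time for fixed $q$ and $\e$. With another choice of parameters, $\nu_2$ and $\nu_{\min}$ are maintained within $\e$ in $n^{o(1)}$ time whenever $\e\log^2n\to\infty$.

The algorithm rests on a dichotomy. Suppose that we want to compare a spectral gap with a threshold $\tau$. Either there is a flat vector whose Rayleigh quotient is at most about $\tau$, or every vector with quotient below $\tau$ meets a certain small set. A flat vector remains a witness during many updates. In the other case we show that, during many updates, the comparison is decided inside a small neighborhood of this set and of the updated edges. We apply the dichotomy again inside the neighborhood, on a shorter time scale. There are about $\log n$ time scales, so each may lose only about $\e\tau/\log n$. The main estimate, Theorem \ref{t:local}, achieves this with a neighborhood whose volume grows by a polylogarithmic factor for fixed $\e$ and $\phi$.

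Several ingredients come from earlier work. The rebuilding on many time scales follows the expander pruning of Nanongkai, Saranurak and Wulff-Nilsen \cite{NSW}; see also \cite{SW,MPS}. The neighborhoods are grown by a variant of the push method of Andersen, Chung and Lang \cite{ACL}. The search for a flat vector with a trace potential is close to the balanced separator algorithm of Orecchia, Sachdeva and Vishnoi \cite{OSV}. The proof of Theorem \ref{t:local} uses Agmon's method \cite{Agmon} together with the Hardy inequality obtained from the square root of a supersolution; for graphs these were developed in \cite{KPP,KP}.

In \S\ref{s:compute} we give two procedures for a fixed graph. In \S\ref{s:connection} we compare the spectrum of a graph with that of a small neighborhood. In \S\ref{s:algorithm} we assemble the dynamic algorithm and derive its consequences, including a version for sparse symmetric matrices.

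\section{The computations of neighborhoods and flat vectors}\label{s:compute}

We treat the two gaps at once. Let each edge $e$ carry a label $a_e\in[-1,1]$, and fix $\kappa\in\{0,2\}$. Write $\vol(S)=\sum_{v\in S}d_v$. For a graph with at least one edge and $f\in\mathbb R^V$ we set
\begin{align*}
\|f\|^2&=\sum_{v\in V}d_vf_v^2,
&
\E(f)&=\sum_{e=uv}(f_u^2+f_v^2-2a_ef_uf_v),
\\
\Q(f)&=\E(f)+\frac{\kappa}{\vol(V)}\Big(\sum_{v\in V}d_vf_v\Big)^2,
&
R(f)&=\frac{\Q(f)}{\|f\|^2}\quad\hbox{if $\|f\|>0$}.
\end{align*}
Then $0\leq\E(f)\leq2\|f\|^2$ and $0\leq R(f)\leq4$. For $S\subseteq V$ define
$$
\gamma(S)=\min\{R(f)\,:\,\hbox{$f$ is supported on $S$ and $\|f\|>0$}\},
$$
with $\gamma(S)=\infty$ if $\vol(S)=0$. If all labels are $-1$ and $\kappa=0$, then $\gamma(V)=\gamma_-$. If all labels are $1$ and $\kappa=2$, then the last term of $\Q$ moves the eigenvalue of the constant vector from $0$ to $2$ and leaves the others in place. Hence $\gamma(V)=\gamma_+$ in this case.

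From now on we fix $0<\e,\phi\leq1$, an integer $r$ with $2\leq r\leq\log n$, and a threshold $\tau\in[\phi,5]$. The integer $r$ will be the number of time scales. We use the parameters
\begin{gather*}
\beta=\frac{\e}{20},
\qquad
\alpha=\Big\lceil\frac{8}{\sqrt\beta}\Big\rceil^{-1},
\qquad
K=2+\sqrt r,
\qquad
H=K^{1/\alpha},
\qquad
\eta=\frac{\beta\phi}{36r},
\\
\zeta=\Big(\frac{\beta\phi}{30}\Big)^2,
\qquad
p=\Big\lceil\frac{4}{\beta\phi}\ln\frac{8n}{\zeta}\Big\rceil,
\qquad
T=\Big\lceil\frac{12p}{\zeta}\Big\rceil+1.
\end{gather*}
The symbol $\Xi$ stands for a quantity of the form
$$
r^{O(1/\sqrt\e)}(\phi^{-1}\log n)^{O(1)}
$$
with absolute implied constants, and it may change from line to line. Since $r\geq2$, each of the above parameters and its reciprocal is at most $\Xi$.

The first procedure enlarges a set $U$. It modifies a function $h$ on $V$, for which we abbreviate
$$
\rho_u=\sum_{v\sim u}h_v-\Big(1+\frac\phi2\Big)d_uh_u.
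$$
Here the sum has $d_u$ terms, one for each end of an edge at $u$.

\begin{codebox}
\Procname{$\proc{Grow}(X,U)$}
\li let $h$ be $H$ on $U$ and $1$ elsewhere
\li $W\gets U$
\li \While some vertex $u$ has $\rho_u>\phi d_u/2$
\li \Do $h_u\gets h_u+\phi/4$
\li     $W\gets W\cup\{u\}$
    \End
\li \Return $W$
\end{codebox}

\begin{lem}\label{l:grow}
$\proc{Grow}(X,U)$ runs in $(|U|+\vol(U)+1)\,\Xi$ time. At termination the following hold:
\begin{enumerate}
\item $U\subseteq W$ and $\vol(W)\leq9H\phi^{-2}\vol(U)$. No vertex of $W\setminus U$ is isolated.
\item $1\leq h\leq H$, with $h=H$ on $U$ and $h=1$ outside $W$.
\item $\sum_{v\sim u}h_v\leq(1+\phi)d_uh_u$ for all $u\in V$.
\end{enumerate}
\end{lem}
\begin{proof}
If the loop selects $u$, then $d_u>0$ and the average of $h$ over the neighbors of $u$ exceeds $h_u+\phi/2$. Hence (ii) is a loop invariant.

Consider $P=\sum_u\max\{\rho_u,0\}$. Initially $P\leq H\vol(U)$. An iteration at $u$ first lowers $\rho_u$ by $(1+\phi/2)\phi d_u/4$, which leaves it positive. It then raises the values of $\rho$ at the neighbors of $u$ by $\phi d_u/4$ in total. Thus $P$ drops by at least $\phi^2d_u/8$. The degrees of the selected vertices, counted with repetition, therefore sum to at most $8H\phi^{-2}\vol(U)$. This proves (i). It also proves the time bound, because we need only store the nonzero values of $h_u-1$ and $\sum_{v\sim u}(h_v-1)$ and a list of the vertices that satisfy the loop condition.

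At termination $\rho_u\leq\phi d_u/2\leq\phi d_uh_u/2$ for all $u$, which is (iii).
\end{proof}

The second procedure carries out the dichotomy on a set $W$. Write $|x|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix. For a set $S$ of non-isolated vertices, let $N_S$ be the symmetric matrix indexed by $S$ such that
$$
x^{\top}N_Sx=\Q(D^{-1/2}x)
\qquad\hbox{for all $x\in\mathbb R^S$},
$$
where vectors are extended by zero. Its eigenvalues lie in $[0,4]$ and the smallest is $\gamma(S)$. Put $M_S=I-N_S/8$. This is a sparse matrix plus a matrix of rank at most one, so it can be applied to a vector in $O(\vol(S))$ time.

Let $\Omega$ be a matrix with $J$ columns whose entries are independent and uniform in $\{\pm J^{-1/2}\}$. By \cite{Achlioptas}, for each fixed row vector $z$ the inequalities
\begin{gather}\label{e:JL}
\tfrac12|z|^2\leq|z\Omega|^2\leq2|z|^2
\end{gather}
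fail with probability at most $2\exp(-cJ)$, where $c>0$ is an absolute constant. Choose $J\leq\Xi$ so that this is at most $\beta\phi n^{-21}/T$, and set
$$
\Lambda=\frac{24JT}{\beta\phi\eta}\leq\Xi.
$$
The input $k$ below is a nonnegative integer.

\begin{codebox}
\Procname{$\proc{Trim}(X,W,k)$}
\li $S\gets$ the set of non-isolated vertices in $W$
\li $B\gets\emptyset$ and $s\gets\Lambda k/T$
\li \For $i\gets1$ \To $T$
\li \Do $Y\gets M_S^p\,\Omega$ for a new random $|S|\times J$ matrix $\Omega$
\li     $y\gets|Y|^2$ and $y_v\gets$ the squared norm of row $v$ of $Y$, for $v\in S$
\li     \If $y<\frac12(1-\tau/8)^{2p}$ \label{trim-test}
\li     \Then \Return $B$ \label{trim-set}
        \End
\li     $Z\gets\{v\in S\,:\,sy_v>d_vy\}$
\li     \If $\sum_{v\in Z}y_v<\zeta y$ \label{trim-light}
\li     \Then $Y'\gets Y$ with the rows in $Z$ replaced by zero
\li           $x\gets$ a column of $Y'$ maximizing $(1+2\beta)\tau|x|^2-x^{\top}N_Sx$
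\li           \Return the vector $f=D^{-1/2}x/|x|$ \label{trim-vector}
        \End
\li     $S\gets S\setminus Z$ and $B\gets B\cup Z$ \label{trim-remove}
    \End
\li \Return $B$ \label{trim-last}
\end{codebox}

\begin{lem}\label{l:vector}
If $\proc{Trim}(X,W,k)$ reaches line \ref{trim-vector}, then $x\neq0$ and
$$
\|f\|=1,
\qquad
R(f)\leq(1+2\beta)\tau,
\qquad
2k\max_{v\in V}f_v^2\leq\eta.
$$
\end{lem}
\begin{proof}
Put $\theta=1-\tau/8$, so that $y\geq\theta^{2p}/2$ by line \ref{trim-test}. An eigenvalue of $N_S$ above $(1+\beta)\tau$ corresponds to an eigenvalue of $M_S$ in $[0,\theta(1-\beta\phi/8)]$. Since $|\Omega|^2=|S|\leq n$, the choice of $p$ gives
$$
\tr(Y^{\top}N_SY)
\leq(1+\beta)\tau y+4n\theta^{2p}\exp(-p\beta\phi/4)
\leq\big((1+\beta)\tau+\zeta\big)y.
$$
By line \ref{trim-light} we have $|Y-Y'|^2\leq\zeta y$ and $|Y'|^2\geq(1-\zeta)y$. Replacing $Y$ by $Y'$ changes the above trace by at most $4|Y-Y'|(|Y|+|Y'|)\leq8\sqrt\zeta\,y$. As $(1+2\beta)\tau\leq6$, we obtain
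$$
(1+2\beta)\tau|Y'|^2-\tr(Y'^{\top}N_SY')
\geq\big(\beta\tau-7\zeta-8\sqrt\zeta\big)y
\geq\frac{\beta\phi y}{2}.
$$
Hence the chosen column satisfies $(1+2\beta)\tau|x|^2-x^{\top}N_Sx\geq\beta\phi y/(2J)$. This yields the bound on $R(f)$, and also $|x|^2\geq\beta\phi y/(12J)$. The vector $f$ is supported on $S\setminus Z$, and for $v$ in this set
$$
sf_v^2\leq\frac{sy_v}{d_v|x|^2}\leq\frac{y}{|x|^2}\leq\frac{12J}{\beta\phi}.
$$
Substituting $s=24Jk/(\beta\phi\eta)$ gives $2kf_v^2\leq\eta$.
\end{proof}

We say that a call of $\proc{Trim}(X,W,k)$ {\it fails} if it returns a set $B$ with $\gamma(W\setminus B)<\tau$.

\begin{lem}\label{l:set}
Any set $B$ returned by $\proc{Trim}(X,W,k)$ has no isolated vertex and satisfies $\vol(B)\leq\Lambda k$. The call fails with probability at most $\beta\phi n^{-20}$.
\end{lem}
\begin{proof}
Each set $Z$ has $\vol(Z)\leq s$, so $\vol(B)\leq Ts=\Lambda k$.

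With probability at least $1-\beta\phi n^{-20}$, the inequalities (\ref{e:JL}) hold for all rows of $M_S^p$ in all iterations. Assume this. Then $y_v$ is within a factor $2$ of $(M_S^{2p})_{vv}$, and $y$ is within a factor $2$ of $\Psi(S)=\tr(M_S^{2p})$. If line \ref{trim-set} is reached, then $\Psi(S)<(1-\tau/8)^{2p}$ and therefore $\gamma(W\setminus B)=\gamma(S)>\tau$. It remains to show that line \ref{trim-last} is not reached.

The matrix $M_{S\setminus Z}$ is a principal submatrix of $M_S$. For every unit vector $z$, Jensen's inequality gives $(z^{\top}M_Sz)^{2p}\leq z^{\top}M_S^{2p}z$. Sum this over an orthonormal eigenbasis of $M_{S\setminus Z}$. Whenever line \ref{trim-remove} is reached, we get
$$
\Psi(S\setminus Z)
\leq\Psi(S)-\sum_{v\in Z}(M_S^{2p})_{vv}
\leq\Psi(S)-\frac{\zeta y}{2}
\leq\Big(1-\frac\zeta4\Big)\Psi(S).
$$
Initially $\Psi(S)\leq n$. Thus in iteration $T$ we would have $y\leq2n\exp(-3p)\leq\frac12\exp(-2p)$. Since $1-\tau/8\geq3/8>\exp(-1)$, the test in line \ref{trim-test} succeeds by that iteration.
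\end{proof}

\begin{lem}\label{l:trimtime}
$\proc{Trim}(X,W,k)$ runs in $(|W|+\vol(W)+1)\,\Xi$ time.
\end{lem}
\begin{proof}
It reads the edges at $W$, and the remaining work is dominated by $O(TpJ)$ products of a matrix $M_S$ with a vector.
\end{proof}

\section{A connection between $\gamma(V)$ and $\gamma(W)$}\label{s:connection}

We first bound the effect of updates on a given vector.

\begin{lem}\label{l:perturb}
Suppose that a sequence of updates turns $X$ into $X'$, and let $\delta_v$ be the number of ends of updated edges at $v$. Suppose that $f$ satisfies, in $X$,
$$
\|f\|=1,
\qquad
\sum_v\delta_vf_v^2\leq\eta,
\qquad
\sum_v\delta_v\leq\eta\vol(V).
$$
Then the quotient $R'(f)$ of $f$ in $X'$ is defined and $R'(f)\leq R(f)+18\eta$.
\end{lem}
\begin{proof}
In passing to $X'$, the number $\|f\|^2$ changes by at most $\eta$, the number $\E(f)$ by at most $2\eta$, and $\vol(V)$ by at most $\eta\vol(V)$. By the Cauchy--Schwarz inequality $\sum_vd_vf_v$ changes by at most $\eta\vol(V)^{1/2}$, and $\sigma=|\sum_vd_vf_v|\vol(V)^{-1/2}$ is at most $1$. Since $\eta\leq1/5$,
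$$
\frac{(\sigma+\eta)^2}{1-\eta}-\sigma^2\leq\frac{\eta(3+\eta)}{1-\eta}\leq4\eta.
$$
So $\Q(f)$ grows by at most $10\eta$. Using $R(f)\leq4$ we conclude that
$R'(f)\leq(R(f)+10\eta)/(1-\eta)\leq R(f)+18\eta$.
\end{proof}

The function $h$ built by $\proc{Grow}$ may vary sharply along some edges. The next lemma shows that a small power of $h$ is nevertheless a good cutoff function.

\begin{lem}\label{l:hardy}
Let $h$ be the final function of $\proc{Grow}(X,U)$ and let $w=h^\alpha$. For any $f\in\mathbb R^V$, the pointwise product $F=wf$ satisfies
$$
\sum_{e=uv}|f_uf_v|(w_u-w_v)^2\leq4\alpha^2\Big(\E(F)+\frac\phi2\|F\|^2\Big).
$$
\end{lem}
\begin{proof}
Consider an edge $uv$ and put $x=|F_u|$, $y=|F_v|$ and $z=(h_v/h_u)^{1/2}$. The contribution of this edge to $\E(F)$ is at least $(x-y)^2$. We use $1-z=\frac12(1-z^2)+\frac12(1-z)^2$, the same identity for $z^{-1}$, and twice the inequality of arithmetic and geometric means:
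\begin{align*}
(x-y)^2
&\geq x^2(1-z)+y^2(1-z^{-1})
\\
&\geq\frac12x^2(1-z^2)+\frac12y^2(1-z^{-2})+xy\,\frac{(1-z)^2}{z}.
\end{align*}
By Lemma \ref{l:grow}(iii), the sum of the first two terms over all edges is
$$
\frac12\sum_uF_u^2\sum_{v\sim u}\Big(1-\frac{h_v}{h_u}\Big)\geq-\frac\phi2\|F\|^2.
$$
Hence the third terms sum to at most $\E(F)+\frac\phi2\|F\|^2$.

Now put $\ell=|\ln z|$. Since $\sinh$ is convex on $[0,\infty)$ and $2\alpha\leq1$,
$$
|f_uf_v|(w_u-w_v)^2
=4xy\sinh^2(\alpha\ell)
\leq16\alpha^2xy\sinh^2(\ell/2)
=4\alpha^2xy\,\frac{(1-z)^2}{z}.
$$
Summing over the edges completes the proof.
\end{proof}

We come to the main estimate. Set $\vartheta=\alpha^2\phi/(2K^2)$.

\begin{thm}\label{t:local}
Let $W$ be the output of $\proc{Grow}(X,U)$, and assume that $\vol(W)\leq\vartheta^2\vol(V)$. Then every set $S\subseteq V$ with $\gamma(S\cap W)\geq\tau$ satisfies
$$
\gamma(S)\geq\min\Big\{(1-\beta)\tau,\ \gamma(S\setminus U)-\frac{\beta\tau}{2r}\Big\}.
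$$
\end{thm}
\begin{proof}
We may assume that $\lambda=\gamma(S)$ is less than $(1-\beta)\tau$. Choose $f$ supported on $S$ with $\|f\|=1$ and $R(f)=\lambda$. Let $\Q(\cdot,\cdot)$ be the symmetric bilinear form of $\Q$. For any function $\chi$ on $V$ the vector $\chi^2f$ is supported on $S$. The minimality of $f$ therefore gives $\Q(f,\chi^2f)=\lambda\|\chi f\|^2$. Expanding $\Q(\chi f)-\Q(f,\chi^2f)$, we find
\begin{align}\label{e:defect}
\Q(\chi f)-\lambda\|\chi f\|^2
&=\sum_{e=uv}a_ef_uf_v(\chi_u-\chi_v)^2
\\
&\quad-\frac{\kappa}{2\vol(V)}\sum_{u,v\in V}d_ud_vf_uf_v(\chi_u-\chi_v)^2.
\notag
\end{align}
Let $w$ and $F=wf$ be as in Lemma \ref{l:hardy}. By Lemma \ref{l:grow}(ii) we have $1\leq w\leq K$, with $w=K$ on $U$ and $w=1$ outside $W$. The right-hand side of (\ref{e:defect}) takes one and the same value $C$ for the three functions
$$
\chi=w,\qquad\chi=w-1,\qquad\chi=K-w.
$$
We use them in turn.

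First take $\chi=w$. A term of the double sum in (\ref{e:defect}) vanishes unless $u\in W$ or $v\in W$. By the Cauchy--Schwarz inequality, the second line of (\ref{e:defect}) has absolute value at most
$$
\frac{2K^2}{\vol(V)}\sum_{u\in W}d_u|f_u|\sum_{v\in V}d_v|f_v|\leq2K^2\vartheta=\alpha^2\phi.
$$
To the first line we apply Lemma \ref{l:hardy}, noting that $\E(F)\leq\Q(F)=\lambda\|F\|^2+C$. As $\lambda\leq\tau$, $\phi\leq\tau$ and $\|F\|\geq1$, the result is $C\leq7\alpha^2\tau\|F\|^2+4\alpha^2C$. Since $\alpha^2\leq\beta/64$, it follows that
\begin{gather}\label{e:C}
C\leq8\alpha^2\tau\|F\|^2\leq\frac{\beta\tau}{8}\|F\|^2.
\end{gather}

Next take $\chi=w-1$. The vector $F-f$ is supported on $S\cap W$. Hence
$$
\beta\tau\|F-f\|^2\leq\Q(F-f)-\lambda\|F-f\|^2=C.
$$
Together with (\ref{e:C}) this gives $\|F-f\|\leq\frac12\|F\|$. Thus $\|F\|\leq2$, and $C\leq\beta\tau/2$ by (\ref{e:C}).

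Finally take $\chi=K-w$. The vector $Kf-F$ is supported on $S\setminus U$, and its norm is at least $K-2=\sqrt r$. Therefore
\[
\gamma(S\setminus U)\leq\lambda+\frac{C}{\|Kf-F\|^2}\leq\lambda+\frac{\beta\tau}{2r}.
\qedhere
\]
\end{proof}

Theorem \ref{t:local} contains two losses. The larger one, $\beta\tau$, is measured from the fixed threshold $\tau$. Only the smaller one accumulates when the theorem is applied repeatedly.

\section{A fast algorithm to maintain $\mu(X)$}\label{s:algorithm}

Let $X_0$ be the empty graph and let $X_t$ be the graph after $t$ updates. A subscript $t$ on $\vol$, $R$ or $\gamma$ refers to $X_t$. Set
$$
b=\lceil n^{2/r}\rceil,
\qquad
L=\frac{36H(\Lambda+1+\eta^{-1})}{\phi^2\vartheta^2}.
$$
Then $b\geq2$ and $4/\eta\leq L\leq\Xi$. For $j=0,1,\ldots,r-1$ put
$$
k_j=\begin{cases}0&\hbox{if $j=0$},\\4b^j&\hbox{if $j\geq1$},\end{cases}
\qquad\quad
\tau_j=\Big(1-2\beta+\frac{j\beta}{r}\Big)\tau.
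$$
For each such $j$ and each positive multiple $t$ of $b^j$ we run the following procedure. Its work is spread over the updates numbered $t,t+1,\ldots,t+b^j-1$. In particular $\proc{Job}(0,t)$ is completed during update $t$.

\begin{codebox}
\Procname{$\proc{Job}(j,t)$}
\li \If $\vol_t(V)\leq Lb^{j+1}$ \label{job-test}
\li \Then $W\gets$ the set of non-isolated vertices of $X_t$
\li       \Return $\proc{Trim}(X_t,W,k_j)$ \label{job-global}
    \End
\li $t^*\gets(\lfloor t/b^{j+1}\rfloor-1)\,b^{j+1}$
\li \If the stored output of $\proc{Job}(j+1,t^*)$ is a vector
\li \Then \Return a pointer to this vector \label{job-inherit}
    \End
\li $B^*\gets$ the stored output of $\proc{Job}(j+1,t^*)$
\li let $\delta_v$ count the ends at $v$ of the edges in updates $t^*+1,\ldots,t$
\li $U\gets B^*\cup\{v\,:\,\delta_v>\eta d_v\}$, with degrees taken in $X_t$
\li $W\gets\proc{Grow}(X_t,U)$
\li \Return $\proc{Trim}(X_t,W,k_j)$ \label{job-local}
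\end{codebox}

The procedure is well defined. If $j=r-1$, then the test in line \ref{job-test} succeeds, because $\vol_t(V)\leq2n^2\leq2b^r$. If the test does not succeed, then $2t\geq\vol_t(V)>4b^{j+1}$, so $t^*$ is a positive multiple of $b^{j+1}$. Moreover
\begin{gather}\label{e:age}
b^{j+1}\leq t-t^*<2b^{j+1},
\end{gather}
so $\proc{Job}(j+1,t^*)$ has been completed before update $t$. We call it the {\it parent} of $\proc{Job}(j,t)$. The {\it ancestors} of a job are the job itself, its parent, the parent of its parent, and so on.

\begin{lem}\label{l:size}
If $\proc{Job}(j,t)$ reaches line \ref{job-local}, then $|U|\leq b^{j+1}\Xi$ and
$$
\sum_v\delta_v\leq\eta\vol_t(V),
\qquad
\vol_t(W)\leq\vartheta^2Lb^{j+1}\leq\vartheta^2\vol_t(V).
$$
\end{lem}
\begin{proof}
By (\ref{e:age}) we have $\sum_v\delta_v\leq4b^{j+1}$. By Lemma \ref{l:set} we have $|B^*|\leq\vol_{t^*}(B^*)\leq4\Lambda b^{j+1}$. It follows that
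$$
|U|\leq4(\Lambda+1)b^{j+1},
\qquad
\vol_t(U)\leq4(\Lambda+1+\eta^{-1})b^{j+1}.
$$
Now use Lemma \ref{l:grow}(i), the definition of $L$, and $\vol_t(V)>Lb^{j+1}$.
\end{proof}

The following invariant gives the correctness of the algorithm.

\begin{lem}\label{l:invariant}
\begin{enumerate}
\item If $\proc{Job}(j,t)$ returns a vector $f$, then $R_{t'}(f)\leq(1+3\beta)\tau$ for all $t'$ with $t\leq t'\leq t+k_j$, whatever the later updates are.
\item If $\proc{Job}(j,t)$ returns a set $B$ and no call of $\proc{Trim}$ by its ancestors fails, then $\gamma_t(V\setminus B)\geq\tau_j$.
\end{enumerate}
\end{lem}
\begin{proof}
We use downward induction on $j$.

(i): Suppose that $f$ is returned by line \ref{job-inherit}. By (\ref{e:age}),
$$
t+k_j\leq t^*+2b^{j+1}+4b^j\leq t^*+k_{j+1},
$$
so the claim follows from the claim for the parent.

Otherwise $f$ satisfies Lemma \ref{l:vector} with $k=k_j$. Put $m=\max_vf_v^2$, and note that $1=\|f\|^2\leq m\vol_t(V)$. For any sequence of at most $k_j$ updates, the numbers $\delta_v$ of Lemma \ref{l:perturb} satisfy
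$$
\sum_v\delta_vf_v^2\leq2k_jm\leq\eta,
\qquad
\sum_v\delta_v\leq2k_jm\vol_t(V)\leq\eta\vol_t(V).
$$
Hence $R_{t'}(f)\leq(1+2\beta)\tau+18\eta\leq(1+3\beta)\tau$.

(ii): If $B$ is returned by line \ref{job-global}, then $\gamma_t(V\setminus B)\geq\tau\geq\tau_j$. Suppose that it is returned by line \ref{job-local}. Let $f$ be a vector that vanishes on $U$ and has norm $1$ in $X_t$. The definition of $U$ gives $\sum_v\delta_vf_v^2\leq\eta$. By Lemma \ref{l:size} we may apply Lemma \ref{l:perturb} to the reversed sequence of updates, which turns $X_t$ into $X_{t^*}$. Since $f$ vanishes on $B^*$, the claim for the parent gives
$$
\tau_{j+1}\leq R_{t^*}(f)\leq R_t(f)+18\eta.
$$
Thus $\gamma_t(V\setminus U)\geq\tau_{j+1}-\beta\tau/(2r)$.

Put $S=V\setminus B$. Then $\gamma_t(S\setminus U)\geq\gamma_t(V\setminus U)$, and $\gamma_t(S\cap W)\geq\tau$ because $\proc{Trim}$ did not fail. By Lemma \ref{l:size} and Theorem \ref{t:local},
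\[
\gamma_t(V\setminus B)\geq\min\Big\{(1-\beta)\tau,\ \tau_{j+1}-\frac{\beta\tau}{r}\Big\}=\tau_j.
\qedhere
\]
\end{proof}

The final algorithm runs one copy of all these jobs for each threshold in
$$
\mathcal T=\{\phi(1+\beta)^i\,:\,i=0,1,2,\ldots\}\cap[\phi,5].
$$
Note that $|\mathcal T|\leq5/(\beta\phi)$.

\begin{codebox}
\Procname{$\proc{Update}(t)$}
\li record update $t$ and form $X_t$
\li \For each $\tau\in\mathcal T$ and each $j\in\{0,1,\ldots,r-1\}$
\li \Do carry out the next portion of $\proc{Job}(j,b^j\lfloor t/b^j\rfloor)$ for $\tau$, if $t\geq b^j$
    \End
\li \If $\proc{Job}(0,t)$ returned a vector for some $\tau\in\mathcal T$
\li \Then let $\tau$ be the least such threshold and $f$ its vector
\li       \Return $g=(1+3\beta)\tau$ and a pointer to $f$
\li \Else \Return $g=4$
    \End
\end{codebox}

\begin{thm}\label{t:correct}
Suppose that $X_t$ has an edge. With probability at least $1-n^{-11}$, the procedure $\proc{Update}(t)$ returns a number $g$ and a vector $f$ with
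$$
\gamma_t(V)\leq R_t(f)\leq g\leq(1+\e)\max\{\gamma_t(V),\phi\}.
$$
The bound $n^{-11}$ on the probability of an incorrect answer at time $t$ holds even if each update is chosen with knowledge of all random bits used before it.
\end{thm}
\begin{proof}
For each threshold the ancestors of $\proc{Job}(0,t)$ lie in a list of at most $r$ jobs that depends only on $t$. The input of each call of $\proc{Trim}$ is fixed before its random bits are drawn. Hence Lemma \ref{l:set} applies conditionally on the past. The probability that one of the relevant calls fails is at most $r|\mathcal T|\beta\phi n^{-20}\leq n^{-11}$. Assume that none fails.

Since $k_0=0$, a set returned by $\proc{Job}(0,t)$ is empty by Lemma \ref{l:set}. Thus Lemma \ref{l:invariant} shows that for each $\tau\in\mathcal T$, either the job returns a vector $f$ with $R_t(f)\leq(1+3\beta)\tau$, or
\begin{gather}\label{e:lower}
\gamma_t(V)\geq(1-2\beta)\tau.
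\end{gather}
For the largest threshold (\ref{e:lower}) is impossible, because $5(1-2\beta)/(1+\beta)>4$. Let $\tau$ be the least threshold that yields a vector. If $\tau=\phi$, then $g\leq(1+\e)\phi$. Otherwise (\ref{e:lower}) holds for the threshold $\tau/(1+\beta)$, and so
\[
g\leq\frac{(1+3\beta)(1+\beta)}{1-2\beta}\,\gamma_t(V)\leq(1+\e)\gamma_t(V).
\qedhere
\]
\end{proof}

\begin{thm}\label{t:time}
For every $t$ and every outcome of the random bits, $\proc{Update}(t)$ runs in
$$
n^{2/r}\,r^{O(1/\sqrt\e)}(\phi^{-1}\log n)^{O(1)}
$$
time.
\end{thm}
\begin{proof}
We keep the non-isolated vertices, their degrees and their incident edges in persistent balanced search trees \cite{ST}, together with the total volume. Each change and each access costs $O(\log n)$ time, and a job can read $X_t$ while later updates arrive.

By (\ref{e:age}), the nonzero numbers $\delta_v$ in $\proc{Job}(j,t)$ are found by reading at most $2b^{j+1}$ updates. By line \ref{job-test} and Lemmas \ref{l:grow}, \ref{l:trimtime} and \ref{l:size}, the whole job takes at most $b^{j+1}\Xi$ time. None of these bounds depends on the random bits. Hence $b^j$ portions of size $b\,\Xi$ suffice to complete the job. Each update carries out at most $r|\mathcal T|\leq\Xi$ portions, and $b\leq2n^{2/r}$.
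\end{proof}

Take $r=\lfloor\log n\rfloor$, so that $n^{2/r}=O(1)$. Running the algorithm once for $\gamma_+$ and once for $\gamma_-$ gives (\ref{e:goal}) in the time (\ref{e:time}). A given initial graph is loaded by inserting its edges one at a time. We list some consequences.

\begin{cor}\label{c:main}
Let $0<\e\leq1$. The following worst-case update times are achieved against an adaptive adversary, each answer being correct with probability at least $1-n^{-10}$.
\begin{enumerate}
\item The eigenvalues $\nu_2$ and $\nu_{\min}$ can be maintained within an additive error $\e$ in $(\log n)^{O(1/\sqrt\e)}$ time. They can be so maintained in $n^{o(1)}$ time if $\e\log^2n\to\infty$.
\item For a $(q+1)$-regular graph under edge switches, $\Delta(X)$ can be maintained within $\e(q+1)$ in $(\log n)^{O(1/\sqrt\e)}$ time, and $\mu(X)$ within $\e$ in $(\log n)^{O(q^{1/4}/\sqrt\e)}$ time.
\item For $0<\varphi\leq1$, graphs of conductance at least $\varphi$ can be distinguished from graphs of conductance at most $\varphi^2/10$ in $(\varphi^{-1}\log n)^{O(1)}$ time.
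\item Let $G$ be a symmetric $n\times n$ matrix that always has entries in $[-1,1]$ and at most $d$ nonzero entries in each row, where $1\leq d\leq n$. Its largest eigenvalue can be maintained within $\e d$ in $(\log n)^{O(1/\sqrt\e)}$ time per change of a symmetric pair of entries, after a setup that costs $dn$ updates.
\end{enumerate}
\end{cor}
\begin{proof}
(i): Use $\e/2$ in place of both $\e$ and $\phi$. Since $\gamma_\pm\leq2$, the error in (\ref{e:goal}) is at most $\e$. For the second assertion take $r=\lfloor\sqrt\e\log n\rfloor$, which tends to infinity. The bound of Theorem \ref{t:time} is then $n^{O((\log r)/r)}(\log n)^{O(1)}=n^{o(1)}$.

(ii): A switch consists of two deletions and two insertions. Apply (i), with the error $\e\sqrt q/(q+1)$ in the case of $\mu(X)$.

(iii): By Cheeger's inequality \cite{Chung} the conductance $\Phi$ satisfies $\Phi^2/2\leq\gamma_+\leq2\Phi$. Use (\ref{e:goal}) with $\e=1$ and $\phi=\varphi^2/5$. Then $g_+\geq\varphi^2/2$ in the first case and $g_+\leq2\varphi^2/5$ in the second.

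(iv): Represent each nonzero pair $G_{uv}=G_{vu}$ with $u\neq v$ by two parallel edges with label $G_{uv}$, and each nonzero $G_{uu}$ by one loop with label $G_{uu}$. Add loops with label $0$ until every degree is $2d$. For $\kappa=0$ we get
$$
R(f)=1-\frac{f^{\top}Gf}{d\,|f|^2}.
$$
The graph has $dn$ edges, and a change of $G$ amounts to $O(1)$ deletions followed by $O(1)$ insertions. Now argue as in (i).
\end{proof}

We close with a remark on the limits of these results. When a gap is below $\phi$, the guarantee (\ref{e:goal}) gives no relative approximation. In particular we do not obtain a polylogarithmic algorithm for approximating polynomially small gaps. We also do not know whether the randomness in $\proc{Trim}$ can be avoided, or whether the update time $n^{o(1)}$ is possible for an additive error of order $1/\log^2n$ or less.

\end{document}
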